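\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}^{\sigma}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Diff}{\operatorname{Diff}_c}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\inc}{\operatorname{in}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Minimum Width for Deep, Narrow MLP in Sobolev Spaces:\\ The Closure of Diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

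\begin{abstract}
The smallest width at which deep Multi-Layer Perceptrons (MLPs) from $\R^n$ to $\R^m$ are universal is known for the $L^p$ norm. For the Sobolev norm $W^{1,p}$ with finite $p$, the available bounds are inherited from other norms and differ by a factor of up to two. Put $w_0=\max(n,m)+\mathbf{1}_{n=m}$. For Leaky-ReLU, tanh, sigmoid and similar activation functions, we prove that the minimum width in $W^{1,p}$ is exactly $w_0$ whenever $p<\fl{w_0/2}$. The threshold is sharp: for $p>\fl{w_0/2}$, width $w_0$ fails unless $m>2n$ or $n=m=1$, in which cases it suffices for every $p$. The upper bound comes from a geometric theorem. For $1\le p<\fl{d/2}$, a map from the $d$-cube to $\R^d$ is a $W^{1,p}$ limit of orientation-preserving diffeomorphisms if and only if its Jacobian is nonnegative and, up to a null set, it is injective where the Jacobian is positive. In this range, a change of sign of the Jacobian is therefore the only obstruction in the Ball--Evans approximation problem on a cube.
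\end{abstract}

\section{Introduction}

A family of neural networks has the \textit{universal approximation property} in a function space if it is dense there. When the depth is unrestricted, the least width with this property is called the \textit{minimum width}. It depends strongly on the norm.

For functions from a cube in $\R^n$ to $\R^m$, the minimum width in $L^p$ is $\max(n,m,2)$ for Leaky-ReLU \citep{cai} and for ReLU \citep{kim}. In the uniform norm, \citet{hanin} showed that width $n+m$ suffices for ReLU. \citet{hwang} turned the uniform problem into a geometric one: Leaky-ReLU networks of width $d$ have the same closure as diffeomorphisms of $\R^d$ placed between an inclusion and a projection. Whitney's embedding theorem and Palais's extension theorem then give the upper bound $\max(2n+1,m)$, while topological obstructions give lower bounds. \citet{hwangC1} carried the approach over to $W^{1,\infty}$ approximation of $C^1$ functions, and \citet{chu} found further exact values in the uniform norm.

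This paper concerns the spaces $W^{1,p}$ with $1\le p<\infty$. They include the energy space $H^1=W^{1,2}$, in which errors are measured when networks are used to solve variational problems. To our knowledge, the only bounds available for small $p$ are the lower bound from $L^p$ and the upper bound from $W^{1,\infty}$; see Table \ref{table}. For $n=m$, these are $n$ and $2n$. We show that the answer is $n+1$ when $p<\fl{(n+1)/2}$. For example, Leaky-ReLU networks with $n=m=8$ need width $8$ in $L^2$, width $9$ in $H^1$, and width $16$ in the uniform norm.

Following \citet{hwang}, we replace networks by diffeomorphisms. We must then decide which maps are $W^{1,p}$ limits of diffeomorphisms. For the $L^p$ norm, all maps are \citep{brenier}. For $W^{1,p}$, the question contains the Ball--Evans problem from nonlinear elasticity, which asks whether a Sobolev homeomorphism is such a limit. In the plane it always is \citep{iko,henclpratelli}, and the closure has been characterized \citep{dephilippis}. In dimension $d\ge4$ with $p<\fl{d/2}$, there are Sobolev homeomorphisms whose Jacobians change sign, and these cannot be approximated \citep{henclvejnar,cht}. We describe the closure throughout this second range, where we know of no earlier characterization.

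The proof applies general position to a skeleton of the cube instead of the whole cube. When $p<k+1$, most of the cube can be pressed onto the $k$-skeleton of a fine grid at bounded cost in energy. This principle comes from the theory of manifold-valued Sobolev maps \citep{white,bethuel}, and we implement it with diffeomorphisms. When $d\ge 2k+2$, the skeleton cannot be knotted in $\R^d$, so another diffeomorphism moves it almost to any desired position. The energy of the second diffeomorphism away from the skeleton disappears in the limit.

The results are the following.
\begin{itemize}
\item We determine the minimum width in $W^{1,p}$ for $p<\fl{w_0/2}$ and prove that this threshold is sharp. We obtain the exact value for all $n,m$ when $p<2$, and for all but at most one $p$ when $m=1$.
\item We characterize the $W^{1,p}$ closure of the diffeomorphisms of $\R^d$ on a cube for $p<\fl{d/2}$.
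\item In the same range, we show that a Sobolev homeomorphism of a cube is a limit of diffeomorphisms exactly when its Jacobian does not change sign. If also $p>1$, every Sobolev map is a weak limit of orientation-preserving diffeomorphisms.
\end{itemize}

\subsection{Organization}
Section \ref{sec:notation} fixes the notation. Subsection \ref{sub:problem} states the result on the minimum width, and Subsection \ref{sub:diffeo} relates networks to diffeomorphisms. Subsection \ref{sub:closure} proves the closure theorem. The upper and lower bounds follow in Subsections \ref{sub:upper} and \ref{sub:lower}. Section \ref{sec:conclusion} lists the cases left open, and the appendix proves three lemmas.

\begin{table}[t]
\centering
\footnotesize
\caption{Minimum width for functions from $[0,1]^n$ to $\R^m$. Here $w_0=\max(n,m)+\mathbf{1}_{n=m}$, and $\alpha(\sigma)$ is a constant depending on the activation.}
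\label{table}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference}&\textbf{Norm}&\textbf{Activation}&\textbf{Bound}\\
\hline\hline
\citet{cai}&$L^p$&Leaky-ReLU&$w_{\min}=\max(n,m,2)$\\
\citet{hanin}&uniform&ReLU&$n+1\le w_{\min}\le n+m$\\
\citet{hwang}&uniform&Leaky-ReLU&$w_{\min}\le\max(2n+1,m)$\\
\citet{chu}&uniform&monotone&$w_{\min}\ge n+\min(n,m)$\,$^\dagger$\\
\citet{hwangC1}&$W^{1,\infty}$&various&$w_{\min}\le\min(n+m,\max(2n+1,m))+\alpha(\sigma)$\\
\hline
\textbf{This paper}&$W^{1,p}$&Condition \ref{cond}&$w_{\min}=w_0$ if $p<\fl{w_0/2}$\\
&$W^{1,p}$&Condition \ref{cond}&$w_0<w_{\min}\le2\fl p+2$ if $p>\fl{w_0/2}$\,$^\ddagger$\\
\hline
\end{tabular}

\smallskip
$^\dagger$ For $n\in\{2,3,4,7,8\}$. \qquad $^\ddagger$ For $m\le 2n$ and $(n,m)\neq(1,1)$.
\end{table}

\section{Notation and Definition}\label{sec:notation}
\begin{itemize}
\item $I^d=[0,1]^d$, and $|E|$ is the Lebesgue measure of $E$. Smooth means $C^\infty$.
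\item For $n\le d$, $\pr_{d,n}:\R^d\to\R^n$ keeps the first $n$ coordinates, and $\inc_{n,d}:\R^n\to\R^d$ appends zeros.
\item $\|u\|_{W^{1,p}}^p=\int(|u|^p+|Du|^p)$ and $J_u=\det Du$. On a cell of lower dimension, derivatives and integrals are taken along the cell.
\item Unless stated otherwise, $C$ is a constant depending only on $d$ and $p$.
\end{itemize}

\subsection{Activation Function}
Leaky-ReLU with slope $\beta>0$ is the function equal to $x$ for $x\ge0$ and to $\beta x$ for $x<0$. As in \citet{hwang}, each layer may use its own slope.

\begin{condition}\label{cond}
Either $\sigma$ is Leaky-ReLU, or $\sigma:\R\to\R$ is nondecreasing and locally Lipschitz, and is smooth and not affine on some open interval.
\end{condition}

This covers tanh, sigmoid, softplus and ELU. ReLU is treated in Remark \ref{rem:relu}.

\subsection{Deep, Narrow MLP}
We write $\NN_{n,m,d}$ for the set of maps
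\[
W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_0:\R^n\to\R^m,\qquad L\ge1,
\]
where the $W_i$ are affine, $\sigma$ acts on each coordinate, and every hidden dimension is at most $d$.

\subsection{Diffeomorphisms and Grids}
$\Diff(\R^d)$ is the group of smooth diffeomorphisms that are the identity outside a compact set. We use the \textit{disc theorem} \citep{palais}: for $d\ge2$, two orientation-preserving smooth embeddings of a finite disjoint union of closed $d$-balls into $\R^d$ differ by an element of $\Diff(\R^d)$. In particular, every orientation-preserving diffeomorphism of $\R^d$ agrees on $I^d$ with an element of $\Diff(\R^d)$.

\begin{definition}[Closure of diffeomorphisms]
$\DD^p_d$ is the closure of $\{G|_{I^d}:G\in\Diff(\R^d)\}$ in $W^{1,p}(I^d,\R^d)$.
\end{definition}

If $G\in\Diff(\R^d)$, then $DG$ is bounded and continuous, so $u\mapsto G\circ u$ is continuous on $W^{1,p}$. Hence
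\begin{equation}\label{eq:invariance}
u\in\DD^p_d\quad\Longrightarrow\quad G\circ u\in\DD^p_d .
\end{equation}

\begin{definition}[Grid retraction]\label{def:grid}
Divide $I^d$ into closed cubes of side $h$. Their $j$-dimensional faces are the $j$-cells, and $\Sigma_j$ is the union of the $j$-cells. Let $A$ be a union of some of the cubes. For $j\ge1$, let $\pi_j$ be the map from $A\cup\Sigma_j$ to $A\cup\Sigma_{j-1}$ that fixes $A$ and projects each $j$-cell not contained in $A$ radially from its center onto its boundary. It is undefined at those centers. Set $r_d=\id$ and $r_j=\pi_{j+1}\circ\dots\circ\pi_d$.
\end{definition}

The map $r_j$ takes values in $A\cup\Sigma_j$. It is defined and locally Lipschitz outside a polyhedron of codimension $j+1$.

\section{Main Theorem}

\subsection{Problem Formulation}\label{sub:problem}
For $1\le p<\infty$, define
\[
w_{\min}=w_{\min}(n,m,p,\sigma):=\min\{d:\ \NN_{n,m,d}\text{ is dense in }W^{1,p}(I^n,\R^m)\},
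\]
and recall that $w_0=\max(n,m)+\mathbf 1_{n=m}$.

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Condition \ref{cond}.
\begin{enumerate}
\item[(a)] For all $n,m,p$,
\[
w_0\le w_{\min}\le\max\bigl(w_0,\ \min(2\fl p+2,\ n+m,\ 2n+1)\bigr).
\]
In particular, $w_{\min}=w_0$ if $p<\fl{w_0/2}$, if $m>2n$, or if $n=m=1$.
\item[(b)] Let $m\le2n$ and $(n,m)\ne(1,1)$. If $p>\fl{w_0/2}$, or if $w_0\le3$, then $w_{\min}\ge w_0+1$.
\end{enumerate}
\end{theorem}

Comparing the two parts gives the following values.

\begin{corollary}
If $1\le p<2$, then $w_{\min}=\max(w_0,\min(4,n+m,2n+1))$ for all $n,m$. If $m=1$ and $n\ge2$, then $w_{\min}=n$ for $p<\fl{n/2}$, and $w_{\min}=n+1$ for $p>\fl{n/2}$.
\end{corollary}

\subsection{Networks and Diffeomorphisms}\label{sub:diffeo}
We need both directions of the correspondence between networks and diffeomorphisms.

\begin{lemma}[Diffeomorphisms to networks]\label{lem:nets}
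Let $d\ge2$, and let $\sigma$ satisfy Condition \ref{cond}. Every smooth diffeomorphism of $\R^d$ is a limit of elements of $\NN_{d,d,d}$ in $W^{1,\infty}(I^d,\R^d)$.
\end{lemma}

Results of this kind are due to \citet{hwang} in the uniform norm and to \citet{hwangC1} in $W^{1,\infty}$. Since we need width exactly $d$ for every activation in Condition \ref{cond}, Appendix \ref{app:nets} gives a proof. It follows the usual control-theoretic method; compare \citet{cuchiero}.

\begin{lemma}[\citealp{hwang}]\label{lem:converse}
Let $\sigma$ be continuous and nondecreasing, and let $d\ge\max(n,m)$. Every element of $\NN_{n,m,d}$ is a locally uniform limit of maps $\pr_{d,m}\circ G\circ\inc_{n,d}$, where $G$ is a smooth diffeomorphism of $\R^d$.
\end{lemma}
\begin{proof}
Pad every layer to dimension $d$. Perturb the affine maps to invertible ones, and replace $\sigma$ by a mollification of $\sigma$ plus a small positive multiple of the identity.
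\end{proof}

\subsection{Diffeomorphism to Sobolev Function}\label{sub:closure}

\begin{theorem}\label{thm:closure}
Let $1\le p<\fl{d/2}$ and $f\in W^{1,p}(I^d,\R^d)$. Then $f\in\DD^p_d$ if and only if
\begin{enumerate}
\item[(i)] $J_f\ge0$ almost everywhere, and
\item[(ii)] $f$ is injective on $\{J_f>0\}$ after removal of a null set.
\end{enumerate}
\end{theorem}

The theorem rests on the following estimate. It says that the part of a map that fails to be an embedding can be repaired at a cost proportional to the energy of that part.

\begin{proposition}\label{prop:key}
Let $1\le p<\fl{d/2}$, and let $F:\R^d\to\R^d$ be smooth. Let $U\subset(0,1)^d$ be an open set, possibly empty, on which $F$ is injective and $J_F>0$. For every $\epsilon>0$, there is $G\in\Diff(\R^d)$ with
\[
\|G-F\|_{L^p(I^d)}<\epsilon,\qquad
\int_{I^d}|DG-DF|^p\le C\int_{I^d\setminus U}|DF|^p+\epsilon .
\]
\end{proposition}

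We also use the Lusin theorem for Sobolev functions \citep[Section 6.6.3]{evans}. It states that for $f\in W^{1,p}$ and $\epsilon>0$, there is a $C^1$ map $F$ with $\|F-f\|_{W^{1,p}}<\epsilon$ such that $F=f$ and $DF=Df$ outside a set of measure less than $\epsilon$.

\begin{proof}[Proof of Theorem \ref{thm:closure}]
\textit{Necessity.} Let $G_j\to f$ in $W^{1,p}$, with $G_j\in\Diff(\R^d)$. Along a subsequence, the maps and their derivatives converge almost everywhere, which gives (i). By the theorems of Lusin and Egorov, $\{J_f>0\}$ is, up to a null set, an increasing union of compact sets $E$ with two properties. On $E$, $f$ and $Df$ agree with a $C^1$ map and its derivative, and both convergences are uniform. Then $G_j(E)$ eventually lies in any given neighborhood of the compact set $f(E)$. The area formula gives
\[
\int\#(E\cap f^{-1}(y))\,dy=\int_EJ_f=\lim_j|G_j(E)|\le|f(E)|.
\]
Thus the values taken more than once on $E$ form a null set. Its preimage in $E$ is null because $J_f>0$ there. Removing these preimages for all $E$ proves (ii).

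\textit{Sufficiency.} Call $(F,E)$ a good pair if $F$ is $C^1$, $E\subset(0,1)^d$ is compact, $F|_E$ is injective, and $J_F>0$ on $E$. The last two properties extend to a neighborhood $U$ of $E$ and persist under small $C^1$ perturbations, so $F$ may be taken smooth. It suffices to find good pairs with $\|F-f\|_{W^{1,p}}$ and $|I^d\setminus E|$ arbitrarily small. Indeed, $\int_{I^d\setminus U}|DF|^p$ is then small, and Proposition \ref{prop:key} applies.

Take $F$ from the Lusin theorem. Choose compact subsets $E_+\subset\{J_f>0\}$ and $E_0\subset\{J_f=0\}$ of the open cube, of nearly full total measure, on which $F=f$ and $DF=Df$. By (ii), we may assume that $F|_{E_+}$ is injective.

Fix a small $\eta>0$, and consider the cubes $Q$ of a fine grid that meet $E_0$. They are disjoint from $E_+$. For each $Q$, the first-order Taylor polynomial of $F$ at a point of $E_0\cap Q$ has rank less than $d$. Perturb it slightly to an affine map $L_Q$ of rank $d-1$, in such a way that the hyperplanes $H_Q=L_Q(\R^d)$ are pairwise distinct. With a cutoff supported in the interior of $Q$, change $F$ to $L_Q$ on the concentric cube $Q'=(1-\eta)Q$. Since $DF$ is uniformly continuous, the $C^1$ size of this change tends to zero with the mesh.

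The points of $E_+$ that are mapped into some $H_Q$ form a null set. So do the points of $Q'$ that are mapped into a hyperplane belonging to another cube. Avoiding these null sets, choose compact sets $E_+'\subset E_+$ and $E_Q\subset\operatorname{int}Q'$ of nearly full measure. Their images are compact and pairwise disjoint. Finally, with a fixed cutoff, replace $L_Q$ near $E_Q$ by an affine map of positive determinant. It can be taken so close to $L_Q$ that the change is $C^1$-small and the images remain disjoint. The resulting map and $E=E_+'\cup\bigcup_QE_Q$ form the required good pair.
\end{proof}

It remains to prove Proposition \ref{prop:key}. The first lemma reduces the problem to a skeleton.

\begin{lemma}[Retraction by diffeomorphisms]\label{lem:retract}
In the setting of Definition \ref{def:grid}, let $1\le j<d$ and $1\le p<j+1$. Then $r_j\in\DD^p_d$. Moreover, for every smooth $u$ and every grid cube $Q\not\subset A$,
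\begin{equation}\label{eq:energy}
\int_Q|D(u\circ r_j)|^p\le C\sum_\tau h^{d-\dim\tau}\int_\tau|Du|^p ,
\end{equation}
where $\tau$ runs over the $j$-faces of $Q$ and the faces of $Q$ of higher dimension that lie in $A$.
\end{lemma}

The second lemma moves the skeleton into position while keeping the map unchanged on finitely many balls.

\begin{lemma}[Unknotting the skeleton]\label{lem:unknot}
Let $k\ge1$, $d\ge2k+2$ and $1\le p<\infty$, and let $\Sigma=\Sigma_k$ for some grid. Let $F:\R^d\to\R^d$ be smooth. Suppose that $F$ maps finitely many disjoint compact sets $B_i$ diffeomorphically, with positive Jacobian, onto disjoint closed balls $D_i$. Let $D_i'\subset D_i$ be smaller concentric closed balls, and let $B_i'\subset B_i$ be their preimages. Write $B,B',D'$ for the respective unions, and assume that
\begin{equation}\label{eq:clear}
F(\Sigma\setminus B')\cap D'=\emptyset .
\end{equation}
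Then there are maps $G\in\Diff(\R^d)$ with $G=F$ on $B'$ that are arbitrarily close to $F$, both uniformly on $\Sigma$ and in $W^{1,p}(\tau)$ for every $k$-cell $\tau$.
\end{lemma}

These lemmas are proved in Appendices \ref{app:retract} and \ref{app:unknot}. To arrange \eqref{eq:clear}, we project from a random center, as in \citet{federer} and \citet{hardt}.

\begin{proof}[Proof of Proposition \ref{prop:key}]
Put $k=\fl p$, so that $p<k+1$ and $d\ge2k+2$. It suffices to obtain the estimates with $C\epsilon$ in place of $\epsilon$.

\textit{Step 1: balls and grid.} By Vitali's covering theorem, disjoint closed balls of radius less than $\epsilon$ fill the open set $F(U)$ up to a null set. Choose finitely many of them, say $D_i$ with radii $R_i$. Let $D_i'$ be the concentric balls of radii $(1-\eta)R_i$, and let $B_i$ and $B_i'$ be the preimages under $F|_U$. With enough balls and with $\eta$ small, $\int_{U\setminus B'}|DF|^p<\epsilon$.

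Take a grid of mesh $h$, and let $A$ be the union of the cubes contained in $B'$. Since $\partial B'$ is null, we can choose $h$ so small that $F$ oscillates by less than $\epsilon$ on each cube and
\begin{equation}\label{eq:lambda}
\Lambda:=\sum_{Q\not\subset A}h^d\sup_Q|DF|^p\le\int_{I^d\setminus U}|DF|^p+2\epsilon .
\end{equation}

\textit{Step 2: clearing the balls.} Choose $c_i$ independently and uniformly in the ball concentric with $D_i$ of radius $R_i/2$. Let $\lambda:(0,\infty)\to[1-\eta/2,\infty)$ be smooth, with $0\le\lambda'\le1$ and $\lambda(t)=t$ for $t\ge1$. Define $P$ to be the identity outside the $D_i$, and set
\[
P(c_i+t(z-c_i))=c_i+\lambda(t)(z-c_i),\qquad z\in\partial D_i,\quad 0<t\le1 .
\]
Then $P$ is smooth away from the $c_i$, and it maps $D_i\setminus\{c_i\}$ into $D_i\setminus D_i'$. On $D_i$, we have $|DP(y)|\le CR_i/|y-c_i|$, with $C$ independent of $\eta$. Since $p<d$, the expectation of $|DP(y)|^p$ is at most $C$ for every $y$.

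Let $F_1=F$ on $B$ and $F_1=P\circ F$ elsewhere. Because $F$ is injective on $U$, the map $F_1$ equals $F$ on all of $U$, which is a neighborhood of $B$. Almost surely, no $c_i$ lies in the null set $F(\Sigma_k)$, and then $F_1$ is smooth near $\Sigma_k\cup B$. By Fubini's theorem, we can fix such centers so that
\begin{equation}\label{eq:skeleton}
\sum_{Q\not\subset A}\ \sum_{\tau\subset Q,\ \dim\tau=k}h^{d-k}\int_\tau|DF_1|^p\le C\Lambda .
\end{equation}
The map $F_1$ satisfies \eqref{eq:clear}, and $|F_1-F|\le2\epsilon$ on $\Sigma_k$. Using a cutoff away from $\Sigma_k\cup B$, we make it smooth on $\R^d$.

\textit{Step 3: composition.} Apply Lemma \ref{lem:unknot} to $F_1$ to obtain $G_1$, and put $g=G_1\circ r_k$. By Lemma \ref{lem:retract} and \eqref{eq:invariance}, $g\in\DD^p_d$. On $A$, we have $g=G_1=F$. If $G_1$ is close enough to $F_1$ on the $k$-cells, then $|g-F|\le4\epsilon$ almost everywhere. In addition, \eqref{eq:energy} and \eqref{eq:skeleton} give
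\[
\int_{I^d}|Dg-DF|^p\le2^p\int_{I^d\setminus A}\bigl(|Dg|^p+|DF|^p\bigr)\le C\Lambda+\epsilon .
\]
Here the faces lying in $A$ contribute at most $C\Lambda$, because $G_1=F$ on them. Now use \eqref{eq:lambda}, and approximate $g$ by an element of $\Diff(\R^d)$.
\end{proof}

\begin{corollary}\label{cor:ball}
Let $1\le p<\fl{d/2}$.
\begin{enumerate}
\item[(a)] An injective map $f\in W^{1,p}(I^d,\R^d)$ is a $W^{1,p}$ limit of smooth diffeomorphisms if and only if $J_f\ge0$ almost everywhere or $J_f\le0$ almost everywhere.
\item[(b)] If $p>1$, every $f\in W^{1,p}(I^d,\R^d)$ is the weak limit of a sequence of orientation-preserving smooth diffeomorphisms.
\end{enumerate}
\end{corollary}
\begin{proof}
A sequence of diffeomorphisms has a subsequence of constant orientation. Hence (a) follows from Theorem \ref{thm:closure}, after composing with a reflection if necessary. For (b), take smooth maps $F_j\to f$ in $W^{1,p}$, and apply Proposition \ref{prop:key} with $U=\emptyset$ and $\epsilon=1/j$. The resulting sequence is bounded in $W^{1,p}$ and converges to $f$ in $L^p$.
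\end{proof}

\begin{remark}
The convergence in (a) is in $W^{1,p}$; we do not claim uniform convergence or preservation of boundary values. By (b), even a reflection is a weak limit of orientation-preserving diffeomorphisms. \citet{henclonninen} proved that such limits have nonnegative Jacobian when $p>\fl{d/2}$, so their threshold cannot be lowered. Without the injectivity requirement, weak approximation by maps of positive Jacobian is known for all $1<p<d$ \citep{koumatos}.
\end{remark}

\subsection{Upper Bound of the Minimum Width}\label{sub:upper}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(a)]
By density, we may assume that the target $f:\R^n\to\R^m$ is smooth. Let $d=\max(w_0,2\fl p+2)$, so that $p<\fl{d/2}$, and put
\[
\widetilde f=\inc_{m,d}\circ f\circ\pr_{d,n}.
\]
The rank of $D\widetilde f$ is at most $\min(n,m)<d$. Thus $J_{\widetilde f}=0$, and $\widetilde f\in\DD^p_d$ by Theorem \ref{thm:closure}. By Lemma \ref{lem:nets}, there is $N\in\NN_{d,d,d}$ with $\|N-\widetilde f\|_{W^{1,p}(I^d)}<\epsilon$. By Fubini's theorem, some $y\in I^{d-n}$ satisfies
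\[
\|\pr_{d,m}\circ N(\cdot,y)-f\|_{W^{1,p}(I^n)}<\epsilon ,
\]
where $y$ is absent if $d=n$. This approximant belongs to $\NN_{n,m,d}$.

The other two bounds follow from Lemma \ref{lem:nets} as in \citet{hwang,hwangC1}. For $d=n+m$, use the diffeomorphism $(x,y)\mapsto(y+f(x),x)$. For $d=\max(2n+1,m)$, Whitney's theorem approximates $\inc_{m,d}\circ f$ in $C^1$ by an embedding of a closed ball containing $I^n$. By \citet{palais}, this embedding has the form $G\circ\inc_{n,d}$ for a diffeomorphism $G$.
\end{proof}

\subsection{Lower Bound of the Minimum Width}\label{sub:lower}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(a)]
A network of width less than $m$ takes values in a hyperplane. A network of width less than $n$ is constant in some direction. Both properties pass to $L^p$ limits, so $w_{\min}\ge\max(n,m)$, as in \citet{cai}.

Now let $n=m$ and $N\in\NN_{n,n,n}$. By Lemma \ref{lem:converse}, $N$ is a locally uniform limit of diffeomorphisms, which we may assume to have the same orientation. At a point where $N$ is differentiable and $J_N\ne0$, the sign of $J_N$ is a local degree, so it agrees with that orientation. Hence $J_N$ does not change sign. The same is true of $W^{1,p}$ limits, since their derivatives converge almost everywhere along a subsequence. Therefore $((x_1-\frac12)^2,x_2,\dots,x_n)$ cannot be approximated.
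\end{proof}

For part (b), we first pass from Sobolev approximation on the cube to uniform approximation on thin sets. This step and the use of linking numbers follow \citet{henclmaly}.

\begin{lemma}\label{lem:trace}
Let $d\ge\max(n,m)$, and suppose that $\NN_{n,m,d}$ is dense in $W^{1,p}(I^n,\R^m)$. Assume that $k<p$ or $k=1$. Let $K\subset\R^n$ be a finite union of smoothly embedded simplices of dimension at most $k$. Then every continuous $f:K\to\R^m$ is a uniform limit of maps $\pr_{d,m}\circ G\circ\inc_{n,d}$, where $G$ is a smooth diffeomorphism of $\R^d$.
\end{lemma}
\begin{proof}
We may assume that $K\subset(0,1)^n$ and that $f$ is smooth on $\R^n$. Let networks $N_j$ converge to $f$ in $W^{1,p}$, and let $\delta$ be small. By Fubini's theorem, there are $v_j$ with $|v_j|<\delta$ such that $(N_j-f)(\cdot+v_j)\to0$ in $W^{1,p}$ on each simplex of $K$. The Sobolev embedding theorem makes this convergence uniform. Each $N_j(\cdot+v_j)$ is again a network. Let $\delta\to0$ and apply Lemma \ref{lem:converse}.
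\end{proof}

Case 1 below is the linking obstruction for narrow classifiers studied by \citet{ren}. Case 3 uses the double winding map of \citet{hwang}. Its first half is a parity argument of the type used by \citet{chu}, and its second half is modeled on the knotted projections of \citet{taniyama}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $d=w_0$ and $k=\fl{d/2}$, so that $k<p$ or $k=1$. In each case, we give $K$ and $f$ that contradict Lemma \ref{lem:trace}. Write $g=G\circ\inc_{n,d}$, and suppose that $\pr_{d,m}\circ g$ is sufficiently close to $f$ on $K$. Linking numbers are taken modulo $2$. They are preserved by $G$, and they vanish for spheres separated by a hyperplane.

\textit{Case 1: $m<n$, so $d=n$.} Let $K$ consist of two linked spheres in $\R^n$, of dimensions $k$ and $n-1-k\le k$. Let the first coordinate of $f$ be $1$ on one sphere and $-1$ on the other. Their images under $G$ are then separated by a hyperplane, which is impossible.

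\textit{Case 2: $n<m\le2n$, so $d=m$.} If $m=2k$, then $k\le n$. Let $K$ consist of two disjoint $k$-discs, which $f$ maps to flat discs crossing transversally at their centers. By degree theory, every nearby map has a double point, whereas $g$ is injective.

If $m=2k+1$, then $k+1\le n$. Let $K$ consist of two $k$-spheres separated by a hyperplane, which $f$ maps to linked spheres. Every nearby map also links them, whereas $g$ does not.

\textit{Case 3: $m=n\ge2$, so $d=n+1$.} Let $W\subset\R^n$ be a solid torus with coordinates $(\theta,v)$, where $\theta\in\R/2\pi\mathbb Z$ and $v$ lies in the closed unit ball of $\R^{n-1}$. Put $f(\theta,v)=(2\theta,v)$.

First suppose that $n=2k-1$. Identify $\R^{n-1}$ with $\mathbb C^{k-1}$, and take the $k$-manifold
\[
K=\{(\theta,e^{i\theta/2}u):\ \theta\in\R,\ u\in\R^{k-1},\ |u|\le1\}.
\]
Let $M$ be the compact $2k$-manifold with corners consisting of the pairs $(x,y)\in K\times K$ whose angles are at distance at least $\pi/2$. Exchanging $x$ and $y$ is a free involution of $M$.

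The planes $e^{i\theta/2}\R^{k-1}$ and $ie^{i\theta/2}\R^{k-1}$ are complementary. Hence $f(x)-f(y)$ vanishes on $M$ exactly at the pairs $((\theta,0),(\theta+\pi,0))$, and it is a submersion there. Consequently, the odd map
\[
(x,y)\mapsto\bigl(f(x)-f(y),\ \cos\theta(x)-\cos\theta(y)\bigr)\in\R^{2k}
\]
has exactly one pair of zeros, and they are nondegenerate. The linear homotopy from this map to $g(x)-g(y)$ is odd. It has no zeros on $\partial M$, because its first $n$ coordinates do not vanish there. Odd maps are sections of a vector bundle of rank $2k$ over the quotient of $M$, and the count of their zeros modulo $2$ is invariant under such homotopies. Thus $g(x)=g(y)$ for some $(x,y)\in M$, a contradiction.

Now suppose that $n=2k$. In the target, consider the points $X_0=(0,0)$ and $X_1=(\pi,0)$. At $X_i$, choose small flat $k$-discs $\alpha_i$ and $\beta_i$ that cross transversally at their centers. The sets $O_\pm=\operatorname{int}W\setminus\{\theta=\mp\pi/2\}$ are diffeomorphic to $\R^{2k}$. Choose $k$-spheres $S_\pm,T_\pm\subset O_\pm$ with $S_\pm\cap T_\pm=\{X_0,X_1\}$ and
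\[
S_+\supset\alpha_0\cup\alpha_1,\quad T_+\supset\beta_0\cup\beta_1,\qquad
S_-\supset\alpha_0\cup\beta_1,\quad T_-\supset\beta_0\cup\alpha_1 .
\]
To obtain them, take any two $k$-spheres meeting transversally in two points, and move neighborhoods of the crossings into place by the disc theorem. Orientation causes no difficulty, since a crossing is preserved by a reflection of one of its discs.

Let $s_\pm$ be the branch of $f^{-1}$ over $O_\pm$ with $s_\pm(X_0)=X_0$. Lift $S_\pm$ by $s_\pm$, and lift $T_\pm$ by the other branch. The branches $s_+$ and $s_-$ agree near $X_0$ and differ near $X_1$. Therefore each of the four discs receives the same lift from the two spheres containing it. We keep the same names for the lifts, and let $K$ be the union of the four lifted spheres. The lifts $S_\pm$ and $T_\pm$ are disjoint and lie in the hyperplane $\R^n\subset\R^{n+1}$. They can be pushed to opposite sides of it, so they are unlinked.

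After a small rotation of $G$, the projections of $g(S_\pm)$ and $g(T_\pm)$ to $\R^n$ cross transversally. All crossings occur within the chosen pairs of discs. Let $o(\alpha,\beta)$ count the crossings at which $g(\alpha)$ lies above $g(\beta)$. Computing the two linking numbers from these crossings gives
\[
o(\alpha_0,\beta_0)+o(\alpha_1,\beta_1)\equiv0,\qquad
o(\alpha_0,\beta_0)+o(\beta_1,\alpha_1)\equiv0\pmod2 .
\]
Thus the projections of $g(\alpha_1)$ and $g(\beta_1)$ cross an even number of times. However, they are close to two discs with one transversal crossing, so this number is odd.
\end{proof}

\begin{remark}\label{rem:relu}
The lower bounds use only that $\sigma$ is nondecreasing and locally Lipschitz, so they hold for ReLU. Leaky-ReLU equals $\beta x+(1-\beta)\operatorname{ReLU}(x)$. On a compact set, a ReLU network with one spare neuron can therefore apply it to one coordinate at a time. Hence the upper bounds hold for ReLU with the width increased by one.
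\end{remark}

\begin{remark}
Theorem \ref{thm:closure} fails for every $d\ge2$ and $p>\fl{d/2}$. Otherwise, the argument of Subsection \ref{sub:upper} would give $w_{\min}=d$ for $(n,m)=(d,1)$, contrary to Case 1.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For $p<\fl{w_0/2}$, approximating first derivatives in $L^p$ requires no more width than approximating function values, apart from one additional neuron when $n=m$. The reason is that, below this threshold, the closure of the diffeomorphisms is described by two measure-theoretic conditions alone. Above the threshold, linking and intersection numbers become obstructions.

Three cases remain open. We have not decided the borderline exponent $p=\fl{w_0/2}\ge2$. Above the threshold, our bounds do not always coincide. For ReLU, a gap of one remains even below the threshold.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:nets}}\label{app:nets}
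Let $\VV$ be the set of smooth vector fields $V$ on $\R^d$ with the following property. For each closed ball $K$, there are $N_s\in\NN_{d,d,d}$ with
\[
\|N_s-\id-sV\|_{W^{1,\infty}(K)}=o(s)\qquad\text{as }s\downarrow0 .
\]
The set $\VV$ is closed under $C^1$ convergence on compact sets and under affine conjugation. Composing networks and rescaling $s$ show that it is a convex cone.

Let $V\in\VV$, and suppose that its flow $\phi^V_t$ exists on a given closed ball for $0\le t\le T$. Take $K$ containing a neighborhood of these trajectories. The $j$-fold composition of $N_{T/j}$ is Euler's scheme for the flow and its variational equation, with an error $o(1/j)$ in each step. By Gronwall's inequality, it converges to $\phi^V_T$ in $W^{1,\infty}$ on the ball.

Local $W^{1,\infty}$ approximability of smooth maps is preserved by composition. Moreover,
\[
\phi^{-W}_{\sqrt s}\circ\phi^{-V}_{\sqrt s}\circ\phi^{W}_{\sqrt s}\circ\phi^{V}_{\sqrt s}=\id+s[V,W]+O(s^{3/2})
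\]
in $C^1$ on compact sets. It follows that $\mathfrak g=\VV\cap(-\VV)$ is a Lie algebra.

We claim that $x_1^2\partial_1\in\mathfrak g$. For Leaky-ReLU, the functions $x_1\pm sx_1^2$ are increasing on a given interval when $s$ is small, and their piecewise linear interpolants converge in $W^{1,\infty}$. An increasing piecewise linear function is a composition of affine maps and Leaky-ReLUs, one for each breakpoint \citep{hwang}. The other coordinates pass through unchanged after a translation into the positive half-line.

For the remaining activations, choose a point $z$ in the interval of smoothness with $\sigma'(z)\sigma''(z)\ne0$. Then
\[
\frac{\sigma(z+tx)-\sigma(z)}{t\sigma'(z)}=x+ctx^2+O(t^2),\qquad c=\frac{\sigma''(z)}{2\sigma'(z)},
\]
in $C^1$ on compact sets. Use $t=\pm s/c$ in the first coordinate and $t=s^2$ in the others. This proves the claim.

The linear conjugates of $x_1^j\partial_1$ are the fields $(a\cdot x)^jb$ with $a\cdot b=1$. They span all homogeneous polynomial fields of degree $j$. In particular, $\mathfrak g$ contains all homogeneous quadratic fields, and translating these gives the affine fields. The identities
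\begin{align*}
[x_1^2\partial_1,\,x_1^j\partial_2]&=jx_1^{j+1}\partial_2,\\
[x_1^j\partial_2,\,x_2^2\partial_2]&=2x_1^jx_2\partial_2,\\
[x_1^j\partial_2,\,x_1x_2\partial_1]&=x_1^{j+1}\partial_1-jx_1^jx_2\partial_2
\end{align*}
then give $x_1^{j+1}\partial_1\in\mathfrak g$ for all $j\ge2$. Thus $\mathfrak g$ contains all polynomial fields, and by closedness it contains all smooth fields.

Finally, let $G$ be a diffeomorphism. After composing with an affine map, we may assume that $G(0)=0$ and $DG(0)=\id$. Then $G(tx)/t$ is a smooth isotopy from $\id$ to $G$. Cut off its velocity field outside a large ball, and freeze the field on short time intervals. The compositions of the resulting flows converge to $G$ in $C^1(I^d)$, and each of them is approximable by networks. \qed

\subsection{Proof of Lemma \ref{lem:retract}}\label{app:retract}
Let $\tau\not\subset A$ be an $i$-cell with $i>p$. Integrating over the concentric copies of $\partial\tau$ gives
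\[
\int_\tau|D(u\circ\pi_i)|^p\le Ch\int_0^1t^{i-1-p}\,dt\int_{\partial\tau}|Du|^p\le Ch\int_{\partial\tau}|Du|^p .
\]
Applying this for $i=d,d-1,\dots,j+1$ proves \eqref{eq:energy}.

We show by descending induction that $r_i\in\DD^p_d$ for $i\ge j$. This holds for $r_d=\id$. Suppose that it holds for some $i>j$, so that $i>p$.

On the model cell $[-1,1]^i$, define
\[
\psi_s(y)=\lambda_s(\nu_s(y))\,\frac{y}{\nu_s(y)},\qquad\psi_s(0)=0 .
\]
Here $\nu_s$ is an $\ell^q$ norm, with $q$ even and $q\to\infty$ as $s\downarrow0$. The function $\lambda_s$ is an increasing diffeomorphism of $[0,\infty)$ that is linear near $0$ and is the identity on $[1-s,\infty)$. We require
\[
\lambda_s(s)\ge1-2s,\qquad\lambda_s'\le2/s\ \text{ on }[0,s],\qquad\lambda_s'\le2\ \text{ on }[s,\infty).
\]
Then $\psi_s$ is a diffeomorphism with compact support in the open cell, and $|D\psi_s(y)|\le C/|y|$. As $s\downarrow0$, it converges to $y/\|y\|_\infty$ for $y\ne0$. Its derivative converges in measure, because $\int_s^{1-s}\lambda_s'\le s$. Since $p<i$, dominated convergence gives convergence in $W^{1,p}$.

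Replacing $\lambda_s$ by its convex combinations with the identity gives an isotopy from $\psi_s$ to $\id$. For each $i$-cell not contained in $A$, run this isotopy in the normal directions to extend $\psi_s$ to $\R^d$. The extension is supported in a thin neighborhood of a compact subset of the open cell. We can take these supports to be disjoint from one another, from $A$, and from the other $i$-cells. Let $\Psi_s\in\Diff(\R^d)$ be the composition of the extensions.

By \eqref{eq:invariance}, $\Psi_s\circ r_i\in\DD^p_d$. These maps take values in $I^d$ and converge almost everywhere to $r_{i-1}$. If $i=d$, we have already shown that they converge in $W^{1,p}$. If $i<d$, apply \eqref{eq:energy}, with $i$ in place of $j$, to $u=\Psi_s-\Psi_{s'}$, which vanishes on $A$. It shows that the maps are Cauchy in $W^{1,p}$. Hence $r_{i-1}\in\DD^p_d$. \qed

\subsection{Proof of Lemma \ref{lem:unknot}}\label{app:unknot}
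\textit{Step 1: a homotopy.} The disc theorem gives $G_0\in\Diff(\R^d)$ with $G_0=F$ on $B$. Both $G_0$ and $F$ map $\Sigma\setminus B'$ into $\Omega=\R^d\setminus D'$. The set $\Omega$ is $(d-2)$-connected, and hence $k$-connected.

Choose a compact polyhedral neighborhood $B''$ of $B'$ inside $\operatorname{int}B$. The two maps are homotopic on $\Sigma\setminus\operatorname{int}B''$, within $\Omega$ and relative to $\Sigma\cap\partial B''$. Let the homotopy be stationary on $B''$, and extend it continuously to $\R^d$ with end maps $G_0$ and $F$. Smooth it relative to its ends and to a smaller neighborhood of $B'$. We obtain a smooth homotopy $\widehat H_t$ from $G_0$ to $F$ and a compact neighborhood $Z\subset\operatorname{int}B$ of $B'$ such that, for all $t$,
\begin{equation}\label{eq:homotopy}
\widehat H_t=F\text{ near }Z,\qquad\widehat H_t(\Sigma\setminus\operatorname{int}Z)\subset\Omega .
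\end{equation}

\textit{Step 2: general position.} Let $\chi\ge0$ be a smooth function with zero set $Z$. For a matrix $M$ and a vector $b$, set
\[
H_t(x)=\widehat H_t(x)+t\chi(x)(Mx+b).
\]
Write $T_\tau$ for the direction space of a $k$-cell $\tau$. We claim that for almost every $(M,b)$, the following hold for all $t\in[0,1]$ and all $k$-cells $\tau,\tau'$, possibly equal:
\begin{enumerate}
\item[(1)] $H_t(x)\ne H_t(y)$ for distinct points $x\in\tau$ and $y\in\tau'$;
\item[(2)] $DH_t(x)e\ne0$ for $x\in\tau\cap\tau'$ and unit vectors $e\in T_\tau+T_{\tau'}$.
\end{enumerate}
Both statements hold at $t=0$, since $H_0=G_0$. They also hold when all points involved lie in $Z$, because $\chi$ and $D\chi$ vanish there and $F$ embeds $B$.

In the remaining cases, each of the vectors $H_t(x)-H_t(y)$ and $DH_t(x)e$ is a surjective affine function of $(M,b)$. The triples $(t,x,y)$ range over a finite union of manifolds of dimension at most $2k+1$. The triples $(t,x,e)$ range over such a union of dimension at most
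\[
1+\dim(\tau\cap\tau')+\dim(T_\tau+T_{\tau'})-1\le2k .
\]
Both dimensions are less than $d$, so parametric transversality proves the claim.

Fix such a pair $(M,b)$. We take it so small that $H_1$ is as close to $F$ in $C^1(I^d)$ as desired, and that the inclusion in \eqref{eq:homotopy} holds for $H_t$.

There is now $c>0$ such that
\begin{equation}\label{eq:bilip}
|H_t(x)-H_t(y)|\ge c|x-y|\qquad\text{for }x,y\in\Sigma,\ t\in[0,1].
\end{equation}
Otherwise, take a sequence along which the ratio tends to zero, with $x\in\tau$ and $y\in\tau'$ for fixed cells, and pass to a convergent subsequence. Distinct limit points contradict (1). If the limit points coincide, then the cells meet, so $x-y\in T_\tau+T_{\tau'}$. A limit of $(x-y)/|x-y|$ then contradicts (2).

\textit{Step 3: extension of the motion.} The skeleton is not a manifold, so we extend its velocity field in two stages. For $E\subset\Sigma$, let
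\[
\Gamma(E)=\{(t,H_t(x)):\ t\in[0,1],\ x\in E\}.
\]
By \eqref{eq:bilip}, the formula $v(t,H_t(x))=\partial_tH_t(x)$ defines a Lipschitz map on $\Gamma(\Sigma)$. Extend it to a bounded Lipschitz map $v:\R^{1+d}\to\R^d$. For each $k$-cell $\tau$, the set $\Gamma(\tau)$ is a smoothly embedded cube, by (1) and (2). Hence there is also a smooth compactly supported map $v_\tau$ that agrees with $v$ on $\Gamma(\tau)$.

Fix a smooth compactly supported function $\zeta$ on $\R^d$ that vanishes on $D'$ and equals $1$ on every $H_t(\Sigma\setminus\operatorname{int}Z)$. Since $v=0$ on $\Gamma(\Sigma\cap Z)$, we have $\zeta v=v$ on $\Gamma(\Sigma)$.

Choose a compact set $E_\tau$ in the relative interior of each $k$-cell $\tau$. The sets $\Gamma(E_\tau)$ are pairwise disjoint, and so are their $\delta$-neighborhoods for small $\delta$. Let $\varphi_\tau$ be a smooth cutoff that equals $1$ on $\Gamma(E_\tau)$, is supported in its $\delta$-neighborhood, and satisfies $|D\varphi_\tau|\le C/\delta$. Let $v_\delta$ be the mollification of $v$ at scale $\delta$, and define
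\[
V=\zeta\Bigl(v_\delta+\sum_\tau\varphi_\tau\,(v_\tau-v_\delta)\Bigr).
\]
On the support of $\varphi_\tau$, we have $|v_\tau-v_\delta|\le L\delta$, where $L$ depends only on the Lipschitz constants of $v$ and the $v_\tau$. Therefore the Lipschitz constant of $V$ is bounded independently of $\delta$ and of the sets $E_\tau$.

Let $\Phi$ be the time-one map of the smooth time-dependent field $V$, and put $G=\Phi\circ G_0\in\Diff(\R^d)$. Since $V$ vanishes on $D'$, we have $G=F$ on $B'$. For $x\in E_\tau$, the curve $H_t(x)$ is an integral curve of $V$, so $G(x)=H_1(x)$. By Gronwall's inequality, the Lipschitz constant of $G$ is bounded independently of the sets $E_\tau$.

Now let the $E_\tau$ exhaust the open cells. Then $G\to H_1$ uniformly on $\Sigma$ and in $W^{1,p}(\tau)$ for each $\tau$. Since $H_1$ was arbitrarily close to $F$, the lemma follows. \qed

\end{document}
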